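# Acceleration without a distance-generating function

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of $f(x)+\kappa\|x\|$, where $f$ is convex and smooth with respect to $\|\cdot\|$ on $\mathbf R^n$, and the norm is available only through the linear minimization oracle of conditional gradient algorithms. With $T$ gradients these algorithms reach accuracy of order $1/T$, while Nesterov's method, given a distance-generating function with parameter $\Omega$, reaches $\Omega/T^2$. We show that the oracle cannot replace that function, and quantify the loss. In high dimension, the best worst-case rate on norms with a fixed large parameter $\Omega$ is $T^{-1-\Theta(1/\Omega)}$. On norms within a factor $C>1$ of an unknown Euclidean norm it is $T^{-1-\frac2\pi\arcsin(1/C)}$, up to factors depending only on $C$. The upper bounds assume exact oracles and a known $\Omega$ or $C$, and use polynomially many (in $n$ and $T$) linear minimizations. The lower bounds hold for randomized methods that make $\exp(n/\mathrm{poly}(T))$ of them.

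## 1 Introduction

Many estimators in statistical learning solve a problem

$$\min_{x\in K}\ F(x):=f(x)+\kappa\|x\|, \tag{1.1}$$

in which $K\subset\mathbf R^n$ is a closed convex cone and the convex loss $f$ has a gradient that is $L$-Lipschitz in the norm $\|\cdot\|$. Two families of first-order methods compete on (1.1).

Nesterov's method [20] needs a *distance-generating function* (d.g.f.) adapted to the norm. After $T$ gradients its error is $O(\Omega L\|x_*\|^2/T^2)$, where $x_*$ is a solution and $\Omega$ measures the quality of the d.g.f. The conditional gradient algorithms of [2, 13, 24] only minimize linear forms on the unit ball. Their error is $O(LD^2/T)$ in every norm, where $D$ bounds $\|x_*\|$.

The comparison drawn in [2] raises a basic question. *If a norm has a good d.g.f., but we can only minimize linear forms on its ball, how much of the acceleration can be recovered?*

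One might expect all of it, given enough linear minimizations. Linear minimization and projection are polynomially equivalent [11], and in a given Euclidean geometry conditional gradient sliding [17] attains Nesterov's gradient count. The known lower bounds do not contradict this expectation. Those of [10, 16] count linear minimizations. That of [12] counts gradients and nearly matches $1/T$ on the $\ell_\infty$-ball, but that norm has no good d.g.f. It is shown in [9] that verifying the strong convexity of a candidate d.g.f. takes exponentially many queries, which does not constrain methods that never verify one.

The accelerated methods of [1, 5, 8], for their part, are all handed a d.g.f. or a Euclidean structure. We know of no earlier dimension-free rate better than $1/T$ that assumes only the existence of a good d.g.f.

Our results, for exact oracles and $f$ smooth on all of $\mathbf R^n$, are the following.

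- **Part of the acceleration can always be recovered.** Knowing $\Omega$ but no d.g.f., one can reach accuracy $8L\|x_*\|^2/T^{1+1/\lceil16\Omega\rceil}$, plus any tolerance, with $T$ gradients and polynomially many linear minimizations.
- **Most of it cannot.** For $\Omega\ge136$, no method with $\exp(cn/T^5)$ linear minimizations beats the order $LD^2/T^{1+136/\Omega}$, provided $n\gtrsim T^5\log T$. In this regime the conditional gradient rate is optimal, up to an absolute constant, on the class of norms with $\Omega=O(\log n)$. This is the order of $\Omega$ for the $\ell_1$ and trace norms.
- **For nearly Euclidean norms we find the exact rate.** If the norm is within a factor $C>1$ of an unknown Euclidean norm, the optimal rate in high dimension is $T^{-1-\frac2\pi\arcsin(1/C)}$, up to factors depending on $C$. It is $T^{-3/2}$ for $C=\sqrt2$ and $T^{-4/3}$ for $C=2$.

Thus a constant distortion of the norm, which costs Nesterov's method a constant factor, changes the exponent of the black-box complexity. Proofs are in the appendix.

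## 2 Problem statement

Let $E=\mathbf R^n$, with standard inner product and norm $|\cdot|_2$. Let $\|\cdot\|$ be a norm on $E$ with dual $\|\cdot\|_*$. The function $f:E\to\mathbf R$ is convex, and $\|f'(x)-f'(y)\|_*\le L\|x-y\|$ for all $x,y\in E$.

**Penalized problem** We assume that $\kappa>0$, or else that $\kappa=0$ and $K=E$. Problem (1.1) has a solution $x_*$, and $F_*=F(x_*)$.

**Oracles** A first-order oracle returns $f(x)$ and $f'(x)$ exactly. Our two assumptions come from [2]. The second is used only to state the lower bounds.

> **(A)** [Minimization oracle] Given $\eta$, we obtain a minimizer $x[\eta]$ of $\langle\eta,x\rangle$ over $\{x\in K:\|x\|\le1\}$. If $K\ne E$, the same oracle is also available for the whole unit ball.
>
> **(B)** [Upper bound] If $x\in K$ and $F(x)\le f(0)$, then $\|x\|\le D$. In particular, $\|x_*\|\le D$.

One call for the whole ball gives the *duality map* $J(\eta)=\langle\eta,x[\eta]\rangle\,x[\eta]$, which satisfies

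$$\langle\eta,J(\eta)\rangle=\|\eta\|_*^2,\qquad \|J(\eta)\|=\|\eta\|_*. \tag{2.2}$$

A *$(T,Q)$-method* is a possibly randomized procedure that makes at most $T$ first-order calls and at most $Q$ calls to (A), then outputs a point $\widehat x$. Its queries are arbitrary and adaptive. It may know every numerical parameter of the problem.

**Geometry of the norm** The norm *has parameter $\Omega$* if some function $\omega$ on $E$ is $1$-strongly convex with respect to $\|\cdot\|$ and satisfies $0\le\omega(x)\le\frac\Omega2\|x\|^2$.

The norm is *$C$-Euclidean* if some inner product norm $|\cdot|$ satisfies $|x|\le\|x\|\le C|x|$. It then has parameter $C^2$. We put

$$\gamma=\gamma(C)=\tfrac2\pi\arcsin(1/C)\in(0,1]. \tag{2.3}$$

Methods are told $\Omega$ or $C$, but are not given $\omega$ or $|\cdot|$.

## 3 Accelerated algorithms based on linear minimization

We first isolate the role of the d.g.f., in the spirit of linear coupling [1] and reward–regret duality [18]. A *predictor with horizon $T$ and gain $\Gamma$* computes $y_t\in E$ from $\ell_1,\dots,\ell_{t-1}$ so that, for every sequence $(\ell_t)$,

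$$\sum_{t=1}^T\langle\ell_t,y_t\rangle\ \ge\ \Gamma\,\Big\|\sum_{t=1}^T\ell_t\Big\|_*^2-\sum_{t=1}^T\|\ell_t\|_*^2. \tag{3.4}$$

The trivial predictor $y_t=0$ has gain $1/T$. If $\omega$ is known, then $y_t=2\nabla\omega^*(\ell_1+\dots+\ell_{t-1})$ has gain $1/\Omega$, because the conjugate $\omega^*$ is $1$-smooth, vanishes at $0$, and is at least $\|\cdot\|_*^2/(2\Omega)$.

Fix a predictor and a tolerance $\epsilon$, and let $x_0=0$. At step $t=1,\dots,T$ put

$$\bar z_t=-\frac{y_t}{4L},\qquad \bar x_t=\frac{(t-1)x_{t-1}+2\bar z_t}{t+1},\qquad g_t=f'(\bar x_t).$$

Consider the pair of Fenchel dual problems

$$\min_{z\in K}\ \Phi_t(z)=t\langle g_t,z\rangle+t\kappa\|z\|+L\|z-\bar z_t\|^2,\qquad
\max_{\ell\in\Xi_t}\ \Psi_t(\ell)=\langle\ell,\bar z_t\rangle-\frac{\|\ell\|_*^2}{4L},$$

where $\Xi_t=\{\ell:\ \langle\ell,x\rangle\le t\langle g_t,x\rangle+t\kappa\|x\|\ \ \forall x\in K\}$. Find $z_t\in K$ and $\ell_t\in\Xi_t$ with duality gap at most $\epsilon$, and update:

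$$\Phi_t(z_t)\le\Psi_t(\ell_t)+\epsilon,\qquad x_t=\frac{(t-1)x_{t-1}+2z_t}{t+1}. \tag{3.5}$$

Finally, pass $\ell_t$ to the predictor.

**Proposition 3.1.** *If the predictor has gain $\Gamma$, then $x_T\in K$ and*

$$F(x_T)-F_*\le\frac{2L\|x_*\|^2}{\Gamma T^2}+\epsilon .$$

With the trivial predictor, the exact minimizer $z_t$ is a nonnegative multiple of $x[g_t]$. We then have a conditional gradient algorithm with the known rate $2L\|x_*\|^2/T$ (cf. [13, 24]). With a d.g.f. we have Nesterov's rate. The next two predictors use only (A). Each filters the sequence $(\ell_t)$, applies $J$, and filters the answers in the same way. All sequences are zero for $t\le0$.

**Multiscale averaging** Let $M=\lceil16\Omega\rceil$ and $B=2^M$. The basic predictor, with horizon $B$, is

$$w_t=J\big((A\ell)_t\big),\quad y_t=8(Aw)_{t-1},\qquad\text{where}\quad (Aw)_t=\frac1M\sum_{j=0}^{M-1}2^{-j}\sum_{i=0}^{2^j-1}w_{t-i}. \tag{3.6}$$

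We will show that it has gain $2/B$, twice the trivial gain.

Predictors with horizons $T_1,T_2$ and gains $\Gamma_1,\Gamma_2$ have a *product* with horizon $T_1T_2$. Restart the first on each block of $T_1$ steps, run the second on the block sums, and add $\Gamma_1$ times the output of the second to that of the first.

For horizon $T$, let $k=\lfloor\log_BT\rfloor$. We use the product of $k$ copies of (3.6) and, last, the trivial predictor with horizon $\lceil T/B^k\rceil$.

**Power-law memory** Let $r=1-1/T$ and $(1-r\zeta)^{-\gamma/2}=\sum_{i\ge0}h_i\zeta^i$. Set

$$w_t=J\Big(\sum_{i\ge0}h_i\ell_{t-i}\Big),\qquad y_t=\frac1{2C^2}\sum_{i\ge0}h_iw_{t-1-i}. \tag{3.7}$$

**Theorem 3.2.** *(i) If the norm has parameter $\Omega$, the algorithm with multiscale averaging satisfies*

$$F(x_T)-F_*\le\frac{8L\|x_*\|^2}{T^{1+1/\lceil16\Omega\rceil}}+\epsilon .$$

*(ii) If the norm is $C$-Euclidean, the algorithm with predictor (3.7) satisfies*

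$$F(x_T)-F_*\le\frac{12\,C^2}{\gamma^2}\,\frac{L\|x_*\|^2}{T^{1+\gamma}}+\epsilon .$$

**Remarks** Both algorithms are deterministic and use $T$ gradients. The predictors make at most $2T$ and $T$ calls to (A), respectively.

If $\kappa=0$ and $K=E$, step (3.5) holds with $\epsilon=0$ for $\ell_t=tg_t$ and $z_t=\bar z_t-J(\ell_t)/(2L)$. The whole run then takes at most $3T$ linear minimizations. If $\kappa>0$, the step takes $O(n^2)$ calls to (A), times a logarithmic factor, and no call to $f$ (Section A.2).

The analysis of (3.6) adapts the variational inequality for ergodic averages in uniformly convex spaces [3]. Turning a constant gain into a power by taking products is an idea from renorming theory [21]. Power-law memory was used in [23] to accelerate stochastic gradient descent on quadratics.

## 4 Lower complexity bounds

**Theorem 4.1.** *There are absolute constants $c_0,c_1>0$ with the following property. Let $T\ge1$ and $L,D>0$, and fix a $(T,Q)$-method on $\mathbf R^n$. In each case below there is a problem (1.1) with $K=E$ and $\kappa>0$, satisfying (A) and (B), on which the stated inequality holds with probability at least $1/2$.*

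*(i) Let $\Omega\ge136$ and $n\ge c_1T^5\ln(2T+Q)$. The norm has parameter $\Omega$, and*

$$F(\widehat x)-F_*\ge\frac{c_0\,LD^2}{T^{1+136/\Omega}} .$$

*(ii) Let $C>1$ and $n\ge c_1\gamma^{-1}(1-\gamma)^{-4}\,T^6\ln(2T+Q)$. The norm is $C$-Euclidean, and*

$$F(\widehat x)-F_*\ge\frac{c_0\,\gamma}{C^2}\,\frac{LD^2}{T^{1+\gamma}} .$$

Since $\|x_*\|\le D$, part (ii) matches Theorem 3.2(ii) up to a factor depending only on $C$. Taking $\Omega=136\ln(eT)$ in part (i) gives the following.

**Corollary 4.2.** *If $n\ge c_1T^5\ln(2T+Q)$, every $(T,Q)$-method has error at least $c_0LD^2/(eT)$, with probability at least $1/2$, on some problem whose norm has parameter $136\ln(eT)$. On that problem, a method given the d.g.f. has error $O(LD^2\ln(eT)/T^2)$.*

**The hard instances** The function reveals a chain of random directions, one per first-order call, as in [19, 22]. The norm is built on the same chain, in such a way that (A) never reveals a new direction. Its good d.g.f. depends on the entire chain.

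Let $m=T+1$. For $\mu\in\mathbf R^m$, put $(S\mu)_k=\sum_{i\ge k}\mu_i$, and let $P_k\mu$ keep the first $k$ coordinates and set the others to zero. Take a norm $N$ on $\mathbf R^m$ and constants $b,\Lambda\ge1$ and $R>0$ such that, for all $\mu$ and $k$,

$$N(P_k\mu)\le bN(\mu),\qquad N(\mu)\le\Lambda|S\mu|_2,\qquad\Big|\sum_i\mu_i\Big|\le R\,N(\mu). \tag{4.8}$$

For $\sigma\in(0,1]$, put $\tau=\sigma/(2m)$ and $\lambda=\sigma/(16\Lambda m^{5/2})$. Given a matrix $U$ with orthonormal columns $u_1,\dots,u_m\in E$, define the norm through its dual:

$$\|\eta\|_*=\max_{0\le k\le m}(1+\tau)^{m-k}q_k(\eta),\qquad q_k(\eta)=\big(N(P_kU^\top\eta)^2+|\eta|_2^2\big)^{1/2}. \tag{4.9}$$

Since $(1+\tau)^m\le e^{\sigma/2}\le1+\sigma$,

$$q_m\le\|\cdot\|_*\le b(1+\sigma)\,q_m. \tag{4.10}$$

With $\psi(x)=\sqrt{1+|x|_2^2}$ and $\beta_i=2\lambda(m+1-i)$, let

$$f(x)=\max_{\mu\ge0,\ \sum_i\mu_i\le1}\Big\{\sum_i\mu_ia_i(x)-\frac{|S\mu|_2^2}{2m}\Big\},\qquad a_i(x)=1-\langle u_i,x\rangle+\beta_i\psi(x). \tag{4.11}$$

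**Proposition 4.3.** *Let $K=E$, $\kappa=1/(8R)$ and $G=b(1+\sigma)\sqrt{\Lambda^2+4}$. The function (4.11) is convex and smooth in $\|\cdot\|$ with $L=2G^2m$, and (B) holds with $D=9R$. If $n\ge4\lambda^{-2}\ln(4m(Q+m))$, then for every $(T,Q)$-method there are a matrix $U$ and a valid oracle (A) such that, with probability at least $1/2$,*

$$F(\widehat x)-F_*\ge\frac14=\frac{LD^2}{648\,G^2R^2m}.$$

**Remarks** For part (i) of Theorem 4.1, $N$ is a multiscale relative of the James norm [15]. For part (ii) it is a weighted $L^2$ norm, as in Babenko's conditional basis [4], and $b$ is bounded by the argument of Helson and Szegő [14]. The unit ball is then the convex hull of $T+2$ ellipsoids.

Because $Q$ may be exponential, the bounds also cover any operation that can be simulated with $\mathrm{poly}(n)$ calls to (A). By [11], this includes evaluating the norm, or the Euclidean projection onto its ball, to polynomially many digits. The proof also applies unchanged to the constrained problem $\min\{f(x):\|x\|\le R\}$.

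## 5 Conclusion

In high dimension, a d.g.f. carries information that even exponentially many linear minimizations do not provide. Without it, the improvement over the conditional gradient exponent is of order $1/\Omega$ for large $\Omega$, and is exactly $\frac2\pi\arcsin(1/C)$ on $C$-Euclidean norms.

The lower bounds concern methods that treat the norm as a black box, and do not restrict methods designed for one explicit norm. We have not closed the gap between the constants $1/16$ and $136$. Nor do we know whether, for $\kappa>0$, the rates of Theorem 3.2 can be reached with a dimension-free number of linear minimizations.

## A Proofs

### A.1 Proof of Proposition 3.1

Each $x_t$ is a convex combination of points of $K$. Let $\alpha_t=t(t+1)/2$, so that $x_t-\bar x_t=\frac t{\alpha_t}(z_t-\bar z_t)$ and $t^2\le2\alpha_t$. Smoothness and convexity give, respectively,

$$\alpha_tf(x_t)\le\alpha_tf(\bar x_t)+t\langle g_t,z_t-\bar z_t\rangle+L\|z_t-\bar z_t\|^2,$$

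$$\alpha_tf(\bar x_t)+t\langle g_t,x_*-\bar z_t\rangle\le\alpha_{t-1}f(x_{t-1})+tf(x_*).$$

Also $\alpha_t\|x_t\|\le\alpha_{t-1}\|x_{t-1}\|+t\|z_t\|$. Writing $\Delta_t=F(x_t)-F_*$, we obtain

$$\begin{aligned}\alpha_t\Delta_t-\alpha_{t-1}\Delta_{t-1}&\le\Phi_t(z_t)-t\langle g_t,x_*\rangle-t\kappa\|x_*\|\\&\le\langle\ell_t,\bar z_t-x_*\rangle-\frac{\|\ell_t\|_*^2}{4L}+\epsilon,\end{aligned}$$

by (3.5) and $\ell_t\in\Xi_t$. Sum over $t$ and apply (3.4), with $s=\sum_t\ell_t$:

$$\alpha_T\Delta_T\le-\frac{\Gamma}{4L}\|s\|_*^2+\|s\|_*\|x_*\|+T\epsilon\le\frac{L\|x_*\|^2}{\Gamma}+T\epsilon .$$

Dividing by $\alpha_T\ge\max(T,T^2/2)$ completes the proof. ∎

### A.2 Implementing step (3.5) when $\kappa>0$

This is the standard ellipsoid argument [11]. As usual it needs bounds on the ratio $\|\cdot\|/|\cdot|_2$, which enter logarithmically and provide a small known cross-polytope $X_0$ inside the unit ball.

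The set $\Xi_t$ contains the $\|\cdot\|_*$-ball of radius $t\kappa$ about $tg_t$. Moreover, $\ell\in\Xi_t$ if and only if $\langle\eta,x[\eta]\rangle\ge-t\kappa$ for $\eta=tg_t-\ell$, so (A) is a separation oracle for $\Xi_t$. One call gives $\Psi_t(\ell)$ and its supergradient $\bar z_t-J(\ell)/(2L)$.

Start the ellipsoid method from a ball large enough to contain $\{\ell:\Psi_t^0(\ell)\ge\Psi_t(tg_t)\}$ and the ball about $tg_t$ just mentioned. Here $\Psi_t^0\ge\Psi_t$ is the dual objective with $X_0$ as unit ball. The method returns an $\epsilon$-maximizer $\ell_t\in\Xi_t$ after $O(n^2)$ calls, times a factor logarithmic in $1/\epsilon$ and in the size and conditioning of the data.

Now replace the unit ball by the symmetric convex hull of $X_0$ and the answers received. Replace its intersection with $K$ by the convex hull of $0$ and the answers received for $K$. The same run is valid for this relaxed dual problem, whose optimal value is therefore at most $\Psi_t(\ell_t)+\epsilon$. The corresponding primal problem is an explicit convex quadratic program, and its objective majorizes $\Phi_t$. Its solution is the required $z_t\in K$.

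### A.3 Proof of Theorem 3.2(i)

*The basic predictor.* Extend $\ell_1,\dots,\ell_B$ by zero to a sequence on $\mathbf Z$. Put $v=A\ell$ and $w_t=J(v_t)$ for all $t$. For finitely supported sequences write $\langle\ell,w\rangle=\sum_t\langle\ell_t,w_t\rangle$, $[w]^2=\sum_t\|w_t\|^2$ and $[\ell]_*^2=\sum_t\|\ell_t\|_*^2$.

Let $(Zw)_t=w_{t-1}$ and $A_j=2^{-j}\sum_{i=0}^{2^j-1}Z^i$, so that $A=M^{-1}\sum_{j<M}A_j$. Adjoints are obtained by replacing $Z$ with $Z^{-1}$. We have

$$A_{j+1}=\tfrac12(I+Z^{2^j})A_j,\qquad ZA_j-A_j^*=Z^{1-2^j}(Z^{2^j}-I)A_j .$$

The function $W(w)=\sum_t\omega(w_t)$ is shift invariant and $1$-strongly convex with respect to $[\cdot]$. The two identities therefore give

$$W(A_{j+1}w)\le W(A_jw)-\tfrac18\big[(ZA_j-A_j^*)w\big]^2 .$$

Since $0\le W\le\frac\Omega2[\cdot]^2$, summing yields $\sum_{j<M}[(ZA_j-A_j^*)w]^2\le4\Omega[w]^2$. By Cauchy–Schwarz,

$$[(ZA-A^*)w]\le2\sqrt{\Omega/M}\,[w]\le\tfrac12[w].$$

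By (2.2), $[w]=[v]_*$ and $\langle\ell,A^*w\rangle=[v]_*^2$. Hence

$$\sum_t\langle\ell_t,y_t\rangle=8\langle\ell,ZAw\rangle\ge8[v]_*^2-4[\ell]_*[v]_*\ge4[v]_*^2-[\ell]_*^2 .$$

The sequence $v$ has the same sum as $\ell$ and at most $2B$ nonzero terms. So $[v]_*^2\ge\|\sum_t\ell_t\|_*^2/(2B)$, and the gain is $2/B$.

*Products.* Add the inequalities (3.4) for all blocks to $\Gamma_1$ times the inequality for the block sums. The squared norms of the block sums cancel, so the product has gain $\Gamma_1\Gamma_2$. Padding with zeros shows that a predictor keeps its gain on shorter horizons. Since $2^{k+1}>T^{1/M}$, our predictor has gain

$$\frac{(2/B)^k}{\lceil T/B^k\rceil}\ge\frac{2^k}{2T}\ge\frac{T^{1/M}}{4T}.$$

Proposition 3.1 completes the proof. ∎

### A.4 Proof of Theorem 3.2(ii)

Integrals are over the unit circle $|\zeta|=1$, with normalized measure, and $\widehat\ell(\zeta)=\sum_t\ell_t\zeta^t$. The next lemma also serves in the lower bound.

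**Lemma A.1.** *Let $m\ge1$, $r=1-1/m$ and $p(\zeta)=1-r\zeta$.*

*(a) On the circle, $|p|\ge\operatorname{Re}p\ge1/m$, $\ |p|\ge|1-\zeta|/2$, and $|\arg p|\le\arcsin r$.*

*(b) If $0<\nu\le1$ and $|\theta|\le\pi/2$, then $\cos\nu\theta-\cos(\nu\pi/2)\ge\nu^2\cos\theta$.*

*(c) For vectors $\ell_1,\dots,\ell_m$ in a Euclidean space and $0\le s\le2$,*

$$\Big|\sum_t\ell_t\Big|^2\le3m^{1-s}\int|p|^{-s}|\widehat\ell|^2 .$$

*Proof.* For (a), $p$ lies on the circle of radius $r$ about $1$, and $|1-\zeta|\le|p|+1/m\le2|p|$.

In (b), the left side is $\int_{|\theta|}^{\pi/2}\nu\sin(\nu u)\,du$, and $\sin\nu u\ge\nu\sin u$ by concavity.

Since $|p|\ge1/m$, it suffices to prove (c) for $s=2$. Define $e$ by $\widehat e=\widehat\ell/p$, that is, $e_0=0$ and $e_t=\ell_t+re_{t-1}$. Then

$$\sum_t\ell_t=\frac1m\sum_{t<m}e_t+e_m,\qquad\int|\widehat e|^2=\sum_{t<m}|e_t|^2+\frac{|e_m|^2}{1-r^2}.$$

Cauchy–Schwarz gives the claim, because $(m-1)/m^2+1-r^2\le3/m$. ∎

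For the analysis of (3.7), choose dual bases in which $|\cdot|$ is the standard Euclidean norm. Then $\|\eta\|_*\le|\eta|\le C\|\eta\|_*$ and $|J(\eta)|\le\|\eta\|_*$. With $\rho=\cos(\pi\gamma/2)=\sqrt{1-C^{-2}}$, (2.2) gives

$$|J(\eta)-\eta|^2\le|\eta|^2-\|\eta\|_*^2\le\rho^2|\eta|^2. \tag{A.12}$$

Use Lemma A.1 with $m=T$, and let $h=p^{-\gamma/2}$. Extend $\ell$ by zero, and for $t\in\mathbf Z$ put

$$v_t=\sum_{i\ge0}h_i\ell_{t-i},\qquad u_t=\sum_{i\ge0}h_i\ell_{t+1+i}.$$

Then $\widehat v=h\widehat\ell$ and $\widehat u=\overline{\zeta h}\,\widehat\ell$. By (A.12), Cauchy–Schwarz and Parseval's identity,

$$\begin{aligned}2C^2\sum_t\langle\ell_t,y_t\rangle&=\sum_t\langle u_t,J(v_t)\rangle\ge\sum_t\big(\langle u_t,v_t\rangle-\rho|u_t||v_t|\big)\\&\ge\int\big(\operatorname{Re}(\zeta p^{-\gamma})-\rho|p|^{-\gamma}\big)|\widehat\ell|^2 .\end{aligned}$$

Removing the factor $\zeta$ changes the bracket by at most $|1-\zeta||p|^{-\gamma}\le2^\gamma|1-\zeta|^{1-\gamma}\le2$. With $\theta=\arg p$, parts (a) and (b) give

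$$\operatorname{Re}p^{-\gamma}-\rho|p|^{-\gamma}=|p|^{-\gamma}\Big(\cos\gamma\theta-\cos\frac{\pi\gamma}2\Big)\ge\gamma^2|p|^{-\gamma}\cos\theta\ge\frac{\gamma^2}T|p|^{-1-\gamma}.$$

Part (c) with $s=1+\gamma$ now yields

$$2C^2\sum_t\langle\ell_t,y_t\rangle\ge\frac{\gamma^2}3T^{\gamma-1}\Big|\sum_t\ell_t\Big|^2-2\sum_t|\ell_t|^2 .$$

Passing back to $\|\cdot\|_*$, we obtain (3.4) with $\Gamma=\gamma^2T^{\gamma-1}/(6C^2)$. Proposition 3.1 completes the proof. ∎

### A.5 Proof of Proposition 4.3

*Smoothness.* For $\nu\in\mathbf R^m$ we have $|\nu|_2\le2|S\nu|_2$ and $|S\nu|_2\le m|\nu|_2$. By (4.8), (4.10) and duality,

$$\|U\nu\|_*\le G|S\nu|_2,\qquad\|\eta\|_*\le Gm|\eta|_2,\qquad|x|_2\le Gm\|x\| .$$

Also $0<\beta_i\le1/(8m^{3/2})$, so $|\langle\beta,\nu\rangle|\le|S\nu|_2/(4m)$. Both $\psi$ and $\psi'$ are $1$-Lipschitz in $|\cdot|_2$.

The function $f$ is a maximum of convex functions. The maximizer $\mu(x)$ in (4.11) is unique by strict concavity, so Danskin's theorem gives

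$$f'(x)=-U\mu(x)+\langle\beta,\mu(x)\rangle\psi'(x).$$

Let $\nu=\mu(x)-\mu(x')$. Adding the optimality conditions at $x$ and $x'$, we get

$$\frac{|S\nu|_2^2}m\le-\langle U\nu,x-x'\rangle+\langle\beta,\nu\rangle\big(\psi(x)-\psi(x')\big)\le\tfrac54G|S\nu|_2\|x-x'\| .$$

Thus $|S\nu|_2\le\frac54Gm\|x-x'\|$. Since

$$f'(x)-f'(x')=-U\nu+\langle\beta,\nu\rangle\psi'(x)+\langle\beta,\mu(x')\rangle\big(\psi'(x)-\psi'(x')\big),$$

we conclude that

$$\|f'(x)-f'(x')\|_*\le\tfrac54G|S\nu|_2+\frac{G^2m^2}{8m^{3/2}}\|x-x'\|\le2G^2m\|x-x'\| .$$

*Values.* We have $f\ge0$ and $f(0)\le9/8$, which gives (B) with $D=9R$.

Let $x^\circ=\sum_iu_i$. By (4.8), $\langle\eta,x^\circ\rangle\le R\,N(U^\top\eta)\le R\|\eta\|_*$, so $\|x^\circ\|\le R$. Also $f(x^\circ)\le\beta_1\sqrt{m+1}\le1/8$. Hence $F_*\le1/4$.

If $|\langle u_m,x\rangle|\le\lambda|x|_2$, then $a_m(x)\ge1$. Taking for $\mu$ the last coordinate vector shows that $F(x)\ge f(x)\ge1/2$.

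*The oracle.* Given $\eta$, take the smallest maximizing index $k$ in (4.9). Let $-x[\eta]$ be the subgradient of $(1+\tau)^{m-k}q_k$ at $\eta$ of least Euclidean norm. It is a subgradient of $\|\cdot\|_*$ at $\eta$, so this is a valid oracle (A). Note that $q_k$ depends only on $u_1,\dots,u_k$.

*Locality.* Call a vector $v$ *$t$-blind* if $|\langle u_i,v\rangle|\le\lambda|v|_2$ for all $i>t$. If $\eta$ is $t$-blind and $k>t$, then

$$q_k(\eta)\le q_t(\eta)+N\big((P_k-P_t)U^\top\eta\big)\le q_t(\eta)+\Lambda m^{3/2}\lambda|\eta|_2\le(1+\tau)q_t(\eta).$$

So $x[\eta]$ is unchanged if (4.9) is restricted to $k\le t$.

If $x$ is $t$-blind and $i>t+1$, then $a_{t+1}(x)-a_i(x)\ge2\lambda(\psi(x)-|x|_2)>0$. Moving mass from $\mu_i$ to $\mu_{t+1}$ increases the linear term in (4.11) and does not increase $|S\mu|_2$. So $f(x)$ and $f'(x)$ are unchanged if $\mu$ is restricted to its first $t+1$ coordinates.

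*Random directions.* Fix the random seed of the method, and draw $U$ uniformly. Run the method against *truncated* oracles, which apply the two restrictions above whenever $t$ first-order calls have already been answered. This run produces at most $Q+m$ vectors, counting all queries and the output.

The event that the $j$-th vector is produced after exactly $t$ first-order calls is determined by $u_1,\dots,u_t$. On this event, so is the vector. Given $u_1,\dots,u_t$, each $u_i$ with $i>t$ is uniform on the unit sphere of a subspace of dimension $n-t\ge n/2$.

For $u$ uniform on the unit sphere of $\mathbf R^d$, one has $\mathbf P(|\langle u,v\rangle|>\lambda|v|_2)\le2e^{-d\lambda^2/2}$ [6]. Hence, except with probability

$$2m(Q+m)e^{-n\lambda^2/4}\le\tfrac12,$$

every vector is $t$-blind for the value of $t$ at which it is produced. On this event the truncated and true runs coincide, by induction on the queries. The output is produced with $t\le m-1$, so $F(\widehat x)\ge1/2\ge F_*+1/4$.

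Averaging over the seed gives a fixed $U$ for which this holds with probability at least $1/2$. ∎

### A.6 Proof of Theorem 4.1

Replacing $F(x)$ by $aF(x/s)$, with $a,s>0$, keeps the norm and the ratio of the error to $LD^2$. It also produces any prescribed $L$ and $D$. It therefore suffices to choose $N$ and $\sigma$ in Proposition 4.3. Recall that $2\le m\le2T$, and that the dimension requirement is $n\ge1024\Lambda^2\sigma^{-2}m^5\ln(4m(Q+m))$.

**Part (i).** Let $d=\lfloor\Omega/68\rfloor+1$, $B=2^d$, $H=\lceil\log_Bm\rceil$ and $\sigma=1$. On $\mathbf R^B$, the $\ell_d$-norm satisfies $|\cdot|_\infty\le|\cdot|_d\le2|\cdot|_\infty$.

Extend $\mu$ by zero to $\{1,\dots,B^H\}$. For $1\le j\le H$, let $\mathcal I_j$ be the partition of this set into consecutive intervals of length $B^j$. Each $I\in\mathcal I_j$ consists of $B$ children of length $B^{j-1}$. Let $V_I(\mu)\in\mathbf R^B$ list the sums of $\mu$ over the first $1,2,\dots,B$ children. Define

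$$N(\mu)^2=\sum_{j=1}^H4^{-j}\sum_{I\in\mathcal I_j}|V_I(\mu)|_d^2 .$$

*The constant $R$.* The sum $\sum_i\mu_i$ is a coordinate of $V_I(\mu)$ at the top level. So we may take $R=2^H\le2m^{1/d}$.

*The constant $\Lambda$.* Let $\xi=S\mu$, extended by zero. Each coordinate of $V_I(\mu)$ is the difference of two entries of $\xi$ with distinct indices in $I\cup\{\max I+1\}$. On each level an index lies in at most two such sets, so $\sum_{I\in\mathcal I_j}|V_I(\mu)|_\infty^2\le4|\xi|_2^2$. Thus $N(\mu)^2\le\frac{16}3|\xi|_2^2$, and we may take $\Lambda=3$.

*The constant $b$.* Fix $k\ge1$. Let $I_j\in\mathcal I_j$ contain $k$, and put $n_j=|V_{I_j}(\mu)|_\infty$. For every other interval, $V_I(P_k\mu)$ is $V_I(\mu)$ or $0$.

A coordinate of $V_{I_j}(P_k\mu)$ is either a coordinate of $V_{I_j}(\mu)$ or the sum of $\mu$ over $I_j\cap[1,k]$. The latter is a sum of at most one coordinate from each of $V_{I_1}(\mu),\dots,V_{I_j}(\mu)$. Therefore

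$$2^{-j}|V_{I_j}(P_k\mu)|_d\le2\sum_{i\le j}2^{-(j-i)}\,2^{-i}n_i .$$

By Young's convolution inequality, the squares of the left sides sum to at most $16\sum_i4^{-i}n_i^2\le16N(\mu)^2$. So we may take $b=\sqrt{17}$.

*The parameter of the norm.* For $d\ge2$, the function $\frac12|\cdot|_d^2$ is $(d-1)$-smooth with respect to $|\cdot|_d$ [7]. Summing these inequalities shows that $\frac12q_m^2$ is $(d-1)$-smooth with respect to $q_m$.

Let $q_m^\circ$ be the norm dual to $q_m$. By conjugacy, $\omega=\frac{d-1}2(q_m^\circ)^2$ is $1$-strongly convex with respect to $q_m^\circ$. By (4.10), $\|\cdot\|\le q_m^\circ\le\sqrt{68}\,\|\cdot\|$. Hence $\|\cdot\|$ has parameter $68(d-1)\le\Omega$.

Finally, $G^2=884$ and $R^2\le4m^{136/\Omega}$, so Proposition 4.3 gives part (i).

**Part (ii).** Let $\alpha=1-\gamma\in(0,1)$, so that $\cos(\pi\alpha/2)=1/C$. With $r$ and $p$ as in Lemma A.1, define

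$$N(\mu)^2=\int|p|^{-\alpha}|\widehat\mu|^2,\qquad\sigma=\alpha^2/\sqrt m .$$

*The constant $R$.* Lemma A.1(c) with $s=\alpha$ gives $R^2=3m^\gamma$.

*The constant $\Lambda$.* For $\xi=S\mu$ we have $\widehat\mu=(1-\zeta^{-1})\widehat\xi+\xi_1$. By Lemma A.1(a), $|1-\zeta|^2|p|^{-\alpha}\le4$. Also $|p(e^{is})|\ge|s|/\pi$ for $|s|\le\pi$, so $\int|p|^{-\alpha}\le1/\gamma$. Hence $N(\mu)\le(2+\gamma^{-1/2})|\xi|_2$, and we may take $\Lambda=3/\sqrt\gamma$.

*The constant $b$.* Let $\varphi=\alpha\arcsin r$. Since $|\arg p^{-\alpha}|\le\varphi$,

$$\big||p|^{-\alpha}-\cos\varphi\cdot p^{-\alpha}\big|\le\sin\varphi\cdot|p|^{-\alpha}.$$

Write $\mu'=P_k\mu$ and $\mu''=\mu-\mu'$. The product $\widehat{\mu''}\,\overline{\widehat{\mu'}}$ contains only positive powers of $\zeta$, and $p^{-\alpha}$ is analytic on the closed disc. So $\int p^{-\alpha}\widehat{\mu''}\,\overline{\widehat{\mu'}}=0$, and Cauchy–Schwarz gives

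$$\Big|\int|p|^{-\alpha}\widehat{\mu''}\,\overline{\widehat{\mu'}}\Big|\le\sin\varphi\;N(\mu')N(\mu'').$$

It follows that

$$N(\mu)^2\ge N(\mu')^2+N(\mu'')^2-2\sin\varphi\,N(\mu')N(\mu'')\ge\cos^2\varphi\;N(\mu')^2 .$$

So we may take $b=1/\cos\varphi$.

*The distortion of the norm.* Lemma A.1(b), with $\nu=\alpha$ and $\theta=\arcsin r$, gives

$$\cos\varphi\ge\frac1C+\alpha^2\sqrt{1-r^2}\ge\frac1C+\sigma\ge\frac{1+\sigma}C .$$

Thus $b(1+\sigma)\le C$. Since $q_m$ is an inner product norm, (4.10) shows that $\|\cdot\|$ is $C$-Euclidean.

Finally, $G^2\le13C^2/\gamma$, $R^2=3m^\gamma$ and $\Lambda^2\sigma^{-2}=9m/(\gamma\alpha^4)$. Proposition 4.3 gives part (ii). ∎
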